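# A SHORT PROOF, WITH A CORRECTION, OF SAGER'S CONSISTENCY THEOREM FOR SPATIAL PATTERNS

Claude

*Autonomous unpublished manuscript*

Let $X_1,X_2,\dots$ be a random sample from a distribution $F$ on $\mathbb R^k$ with square-integrable density $f$. Suppose that $\hat f_n$ maximizes the likelihood among densities whose upper level sets lie in a σ-lattice, placed by an estimated rigid motion. If the motions converge almost surely and the limiting lattice is an $F$-uniformity class, then, off an explicit $F$-null set, $\hat f_n$ converges almost surely to the conditional expectation $h$ of $f$ given that lattice. We derive this convergence theorem of Sager (1982) from one inequality, which follows directly from the definitions of $\hat f_n$ and $h$. No formula for the estimate and no theory of isotonic regression are needed. The original statement also asserts that the exceptional set is null for the distribution with density $h$. We show that this clause is false in general, and prove it under conditions which include the correctly specified case.

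*Key words and phrases.* Density estimation, σ-lattice, maximum likelihood, consistency, uniformity class, variational inequality.

## 1. Introduction

A belief about the shape of the contours of a density can be expressed by naming a class of sets which is to contain its upper level sets. One may then maximize the likelihood subject to this restriction. If the position and orientation of the class are unknown, they are estimated first. Two properties of the class govern the behavior of the resulting estimate. Throughout, sets are Lebesgue measurable and $\mu$ is Lebesgue measure.

DEFINITION 1. A *σ-lattice* is a class $\mathscr M$ of sets which includes $\emptyset$ and $\mathbb R^k$ and is closed under countable unions and intersections. A function $u$ is *$\mathscr M$-measurable* if $\{u\ge c\}\in\mathscr M$ for all $c$ or, equivalently, $\{u>c\}\in\mathscr M$ for all $c$.

DEFINITION 2. Write $\|P-Q\|_{\mathscr M}=\sup_{L\in\mathscr M}|P(L)-Q(L)|$. We call $\mathscr M$ a *$Q$-uniformity class* if $\|Q_n-Q\|_{\mathscr M}\to0$ whenever probability measures $Q_n$ converge weakly to $Q$.

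The probability measures used below are mixtures of discrete and absolutely continuous ones, so they are defined on all Lebesgue sets. An *$\mathscr M$-mle* for points $y_1,\dots,y_n$ is any $\mathscr M$-measurable density $g$ which maximizes $\prod g(y_i)$ among such densities, the maximum being positive and finite.

Robertson (1967) represented this estimate as a conditional expectation given a σ-lattice and proved consistency in two special cases. Wegman (1969) treated unimodal densities with an estimated mode. The general pointwise result is Theorem 3.7 of Sager (1982), in which the estimated position and orientation may even converge to wrong values. Sager's proof identifies the estimate with an isotonic regression and applies the characterization of Brunk (1963) to both the estimate and its limit. It then uses two lemmas based on Topsøe (1967, 1970) in a chain of fourteen relations, which compare averages over differences of level sets.

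Later work supplies two other approaches to global convergence. Polonik (1995, 1998) builds an estimate from sets of maximal excess mass in a given class, studies it by empirical process methods, and identifies it with the order-restricted mle. Pfanzagl (1988), van de Geer (1993) and, for misspecified models, Patilea (2001) use convexity of the model to bound the error by the empirical process at a function of a likelihood ratio. The level sets of such a ratio need not belong to the lattice, so a further uniform law of large numbers is required. We know of no later proof of Sager's pointwise theorem in its full generality.

Our method is closest to the second approach, but replaces the ratio by a difference. For the estimate $g$ and its intended limit $h$, put
$$w=\frac{g}{1+g}-\frac{h}{1+h}.$$
This one function gives an admissible perturbation of both $g$ and $h$, and each of its two terms has its upper level sets in the lattice. Convergence in measure follows at once. Pointwise convergence is then an application of Chebyshev's inequality. Apart from the existence of Hilbert space projections, the proof uses only basic measure theory and weak convergence.

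Two points in Sager's statement need repair. First, the limit in his definition of the exceptional set must be read as a lower limit, as his proof requires. Second, the assertion of convergence almost everywhere for the distribution with density $h$ can fail when the lattice is wrongly placed. It rests on his Lemma 3.1, which is false. We prove that assertion whenever the conclusion of the lemma holds for the limiting lattice, and we prove convergence $F$-almost everywhere without this condition. An example in the Appendix shows that both repairs are needed.

## 2. The basic inequality

Fix a σ-lattice $\mathscr M$ and a distribution $F$ with density $f\in L^2(\mu)$. Nonnegative functions may take the value $\infty$, with $0\cdot\infty=0$.

Sums and products of nonnegative $\mathscr M$-measurable functions are $\mathscr M$-measurable. Indeed, $\{u+v>c\}$ is the union of the sets $\{u\ge r\}\cap\{v\ge s\}$ over nonnegative rationals with $r+s>c$, and likewise for products. Continuous increasing transformations also preserve $\mathscr M$-measurability.

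By definition, $h=E[f\mid\mathscr M]$ is the point nearest to $f$ in the convex cone of $\mathscr M$-measurable functions in $L^2(\mu)$. The cone is closed, since an $L^2$ limit is almost everywhere the upper limit of a subsequence. Taking the positive part does not increase the distance to $f$, so we may fix a nonnegative $\mathscr M$-measurable version of $h$. Any such version will do. As for every projection on a convex set,
$$\int(v-h)(f-h)\,d\mu\le0\qquad\text{for all $\mathscr M$-measurable }v\in L^2(\mu).\tag{2.1}$$

Now let $g$ be an $\mathscr M$-mle for points with empirical measure $P$. If $u\ge0$ is $\mathscr M$-measurable, integrable, and finite at these points, then $(g+tu)/(1+t\int u\,d\mu)$ is a competing density for every $t\ge0$. Differentiating its log likelihood at $t=0$ gives
$$\int\frac ug\,dP\le\int u\,d\mu.\tag{2.2}$$

Put $\psi(t)=t/(1+t)$, with $\psi(\infty)=1$.

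LEMMA 2.1. *With $g$, $h$ and $P$ as above,*
$$\int\big(\psi(g)-\psi(h)\big)^2\,d\mu\le2\|P-F\|_{\mathscr M}.$$

PROOF. Let $w=\psi(g)-\psi(h)$, and consider the $\mathscr M$-measurable functions
$$u=\psi(g)+g\,\psi(h),\qquad v=\psi(g)+h\,\psi(h).$$
They may be used in (2.2) and (2.1), because $u\le2g$, $v\le\psi(g)+h$ and $\psi(g)^2\le g$. Since $t\psi(t)=t-\psi(t)$, we have $u=g(1-w)$ where $g$ is finite, and $v=h+w$ where $h$ is finite. Thus (2.2) and (2.1) read
$$\int wg\,d\mu\le\int w\,dP,\qquad\int w\,dF\le\int wh\,d\mu.$$
As $0\le\psi'\le1$, it follows that
$$\int w^2\,d\mu\le\int w(g-h)\,d\mu\le\int w\,d(P-F).$$
The last integral equals
$$\int_0^1\Big[(P-F)\{\psi(g)\ge c\}-(P-F)\{\psi(h)\ge c\}\Big]\,dc,$$
and both sets in the integrand belong to $\mathscr M$. □

Adding two variational inequalities is the familiar way to show that projection on a convex set is a contraction. Perturbing $h$ by a function of itself is the idea behind the orthogonality relation of Brunk (1963). What we add is the choice of $u$ and $v$, which compares a likelihood problem with a least squares problem without solving either.

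## 3. Existence and consistency

Let $X_1,X_2,\dots$ be independent with distribution $F$ and density $f\in L^2(\mu)$, and let $\mathscr L$ be a σ-lattice. All motions are taken from a fixed group of rigid motions of $\mathbb R^k$ with identity $I$, for instance the translations, the rotations, or the group generated by both. We use the following notation.

| Symbol | Meaning |
|---|---|
| $e_n$, $e$ | the estimated motion and its nonrandom limit |
| $\mathscr M$ | the limiting lattice $e\mathscr L=\{eL:L\in\mathscr L\}$ |
| $d_n$ | the motion $e_ne^{-1}$, so that $e_n\mathscr L=d_n\mathscr M$ |
| $\hat f_n$ | any $e_n\mathscr L$-mle for $X_1,\dots,X_n$ |
| $P_n$ | the empirical measure of $d_n^{-1}X_1,\dots,d_n^{-1}X_n$ |
| $h$, $H$ | $E[f\mid\mathscr M]$ and the measure with density $h$ |

Sager's hypothesis that $\mathscr L$ is an $F^{-e}$-uniformity class, where $F^{-e}(A)=F(eA)$, says exactly that $\mathscr M$ is an $F$-uniformity class. We shall not need his further assumptions that $\mathscr L$ is an $F$-uniformity class and that $f$ is $\mathscr L$-measurable.

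We first record two standard facts and describe the exceptional set. Lemma 3.1 and Theorem 3.3 are proved in the Appendix.

LEMMA 3.1. *Let $d_n$ be any motions tending to $I$.*

(a) *$\|\phi\circ d_n-\phi\|_2\to0$ for each $\phi\in L^2(\mu)$.*

(b) *If probability measures $Q_n$ converge weakly to $Q$, so do their images under $d_n^{-1}$.*

DEFINITION 3.2. The *exceptional set* $E$ consists of the points $x$ such that either

(i) for some $a<h(x)$,
$$\liminf_{d\to I}\ \inf\big\{\mu(\{h\ge a\}\setminus L):\ L\in d\mathscr M,\ x\notin L\big\}=0,$$

or (ii) for some $b>h(x)$,
$$\liminf_{d\to I}\ \inf\big\{\mu(L\setminus\{h>b\}):\ L\in d\mathscr M,\ x\in L\big\}=0.$$

The value $d=I$ is allowed. Thus (i) means that $\mu(\{h\ge a\}\setminus L_j)\to0$ for some motions $d_j\to I$ and sets $L_j\in d_j\mathscr M$ which omit $x$. This is Sager's Definition 3.4 for $h$ and $\mathscr M$, with lower limits written for his limits.

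THEOREM 3.3. *If $Q$ is an absolutely continuous probability measure and $\mathscr M$ is a $Q$-uniformity class, then $E$ is contained in a set of $Q$-measure zero.*

*Existence.* Sager works with lattices closed under arbitrary unions and intersections, and requires the smallest member containing each observation to have positive finite measure. These conditions give existence for every sample, and hence also for a lattice chosen from the data.

THEOREM 3.4. *Suppose that for $i=1,\dots,n$ a σ-lattice has a smallest member $L_i$ containing $y_i$, and that $0<\mu(L_i)<\infty$. Then an mle for $y_1,\dots,y_n$ exists.*

PROOF. For $c\in[0,\infty)^n$ put $g_c=\max_i c_i1_{L_i}$. The set $K=\{c:\int g_c\,d\mu\le1\}$ is compact, and $\prod c_i$ attains a positive maximum on it, say at $c^*$. By scaling, $g_{c^*}$ is a density. Any competing density $g$ is at least $g(y_i)$ on $L_i$, so $(g(y_1),\dots,g(y_n))\in K$. Hence $\prod g(y_i)\le\prod c_i^*\le\prod g_{c^*}(y_i)$. □

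*Consistency.* We come to the main result.

THEOREM 3.5. *Let $f\in L^2(\mu)$, and let the σ-lattice $\mathscr M=e\mathscr L$ be an $F$-uniformity class. Suppose that, almost surely, $e_n\to e$ and $\hat f_n$ exists for all large $n$. Then:*

(a) *With probability one, $\hat f_n(x)\to h(x)$ for every $x\notin E$.*

(b) *$E$ is $F$-null.*

(c) *$H$ is a probability measure. If $H\ll F$, or if $\mathscr M$ is an $H$-uniformity class, then $E$ is also $H$-null.*

PROOF. Fix an outcome for which $d_n\to I$, the estimates eventually exist, and the empirical measures of the sample converge weakly to $F$. These outcomes have probability one. By Lemma 3.1(b) and uniformity, $\|P_n-F\|_{\mathscr M}\to0$.

Motions preserve $\mu$, so $g_n=\hat f_n\circ d_n$ is an $\mathscr M$-mle for the points $d_n^{-1}X_i$. Lemmas 2.1 and 3.1(a) give
$$
\begin{aligned}
\|\psi(\hat f_n)-\psi(h)\|_2&=\|\psi(g_n)-\psi(h)\circ d_n\|_2\\
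&\le\big(2\|P_n-F\|_{\mathscr M}\big)^{1/2}+\|\psi(h)-\psi(h)\circ d_n\|_2\to0.
\end{aligned}\tag{3.1}
$$

Suppose that $\hat f_n(x)$ does not tend to $h(x)$. Then there are positive constants such that, along a subsequence,
$$\hat f_n(x)<c<a<h(x)\qquad\text{or}\qquad h(x)<b<c<\hat f_n(x).$$
Put $L_n=\{\hat f_n\ge c\}\in d_n\mathscr M$. In the first case $x\notin L_n$, and $\psi(h)-\psi(\hat f_n)\ge\psi(a)-\psi(c)>0$ on $\{h\ge a\}\setminus L_n$. By (3.1) and Chebyshev's inequality the measure of this set tends to zero, so (i) holds. In the second case $x\in L_n$, and $\psi(\hat f_n)-\psi(h)\ge\psi(c)-\psi(b)>0$ on $L_n\setminus\{h>b\}$, so (ii) holds. Thus $x\in E$, which proves (a).

Part (b) is Theorem 3.3 with $Q=F$.

For (c), it suffices by (b) and Theorem 3.3 to show that $\int h\,d\mu=1$. By (3.1), a subsequence of $\hat f_n$ tends to $h$ almost everywhere, so Fatou's lemma gives $\int h\,d\mu\le1$. The set $M_n=\{g_n\ge\min_{i\le n}\hat f_n(X_i)\}\in\mathscr M$ has finite Lebesgue measure and $P_n(M_n)=1$. Taking $v=h+1_{M_n}$ in (2.1) gives $H(M_n)\ge F(M_n)\ge1-\|P_n-F\|_{\mathscr M}\to1$. □

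COROLLARY 3.6. *If, in Theorem 3.5, $e=I$ and $f$ is $\mathscr L$-measurable, then with probability one $\hat f_n(x)\to f(x)$ at every point outside the $F$-null set $E$ formed from $f$.*

PROOF. In this case $f$ is its own projection. □

Under the hypotheses of Theorem 3.5 we also have $\int|\hat f_n-h|\,d\mu\to0$ almost surely. Indeed, by (3.1) each subsequence has a further subsequence converging almost everywhere to the density $h$, and Scheffé's lemma applies.

## 4. Examples

In familiar cases the exceptional set is easy to bound. We continue to assume that $f\in L^2(\mu)$.

EXAMPLE 4.1. *A unimodal fit with an estimated mode.* Let $\mathscr L$ consist of the empty set and the intervals containing $0$. Translate it by an estimate $\theta_n$ which differs from the observations and tends almost surely to $\theta$. The mle exists by Theorem 3.4. By Pólya's theorem, the intervals form a uniformity class for every continuous distribution.

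Let $x\ne\theta$ be a continuity point of $h$, and let $a<h(x)<b$. Choose $0<\delta<|x-\theta|/2$ so that $a<h<b$ on $J=(x-\delta,x+\delta)$. An interval which omits $x$ omits half of $J$. An interval which contains $x$ and a point within $\delta$ of $\theta$ contains half of $J$. Hence $x\notin E$, and $\hat f_n(x)\to h(x)$ almost surely. When $f$ is unimodal about $\theta$, this is the setting of Robertson (1967) and Wegman (1969).

EXAMPLE 4.2. *Densities decreasing in each orthant.* Let $\mathscr M$ consist of the measurable sets which contain, with each point $y$, the coordinate box with opposite corners $0$ and $y$. This is the lattice of Sager's Example 4.4. Let $x$ be a continuity point of $h$ with no zero coordinate. A member of $d\mathscr M$ which omits $x$ omits a rotated orthant with vertex $x$. A member which contains $x$ contains a rotated box with corner $x$, whose sides stay bounded away from zero as $d\to I$. Each of these figures occupies the fraction $2^{-k}$ of every sufficiently small ball about $x$. As before, $x\notin E$.

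## APPENDIX

PROOF OF LEMMA 3.1. If $\phi$ is continuous with compact support, then $\phi\circ d_n$ and $\phi\circ d_n^{-1}$ tend uniformly to $\phi$ and vanish outside a fixed compact set. Such functions are dense in $L^2(\mu)$, on which motions act isometrically, and this gives (a). They also determine weak convergence to a probability measure, which gives (b). □

PROOF OF THEOREM 3.3. We combine Sager's device of intersecting lattice sets with a small displacement of mass, as in the study of uniformity classes by Billingsley and Topsøe (1967).

For a set $T$, let $S=S(\mathscr M,T)$ consist of those $x\in T$ with the following property: for each $\varepsilon>0$ there are a point $y$ and a set $L\in\mathscr M$ such that
$$|y-x|<\varepsilon,\qquad y\notin L,\qquad\mu(T\setminus L)<\varepsilon.\tag{A.1}$$
The set $S$ is relatively closed in $T$, and hence measurable. We claim that $Q(S)=0$.

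Assume that $S$ is nonempty, and let $x_1,x_2,\dots$ be dense in it. Given $m\ge1$, choose $y_i$ and $L_i$ as in (A.1) for $x=x_i$ and $\varepsilon=2^{-i}/m$. Then $K_m=\bigcap_iL_i$ belongs to $\mathscr M$, contains no $y_i$, and satisfies $\mu(T\setminus K_m)\le1/m$.

Send each $x\in S$ to the first $y_i$ with $|x-y_i|<1/m$, and leave all other points fixed. Let $Q_m$ be the image of $Q$ under this map. No point moves more than $1/m$, so $Q_m$ converges weakly to $Q$. Also $Q_m(K_m)=Q(K_m\setminus S)$. By uniformity and absolute continuity,
$$Q(S)\le Q(S\cap K_m)+Q(T\setminus K_m)\le\|Q-Q_m\|_{\mathscr M}+Q(T\setminus K_m)\to0.$$
This proves the claim. It applies equally to the class $\mathscr M'$ of complements of members of $\mathscr M$, which is also a σ-lattice and a $Q$-uniformity class.

Now let $x$ satisfy (i), with motions $d_j\to I$ and sets $L_j\in d_j\mathscr M$. Choose a rational $r$ with $a<r<h(x)$, and put $T=\{h\ge r\}$. Then $x\in T$ and $\mu(T\setminus L_j)\to0$. Either $T$ or its complement has finite measure, so $\mu(d_jT\setminus T)\to0$ by Lemma 3.1(a). The points $d_j^{-1}x$ tend to $x$ and lie outside the sets $d_j^{-1}L_j\in\mathscr M$, while
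$$\mu(T\setminus d_j^{-1}L_j)=\mu(d_jT\setminus L_j)\le\mu(d_jT\setminus T)+\mu(T\setminus L_j)\to0.$$
Thus $x\in S(\mathscr M,\{h\ge r\})$.

If $x$ satisfies (ii), choose a rational $r$ with $h(x)<r<b$. The same argument, applied to $T=\{h\le r\}$ and the complements of the $L_j$, gives $x\in S(\mathscr M',\{h\le r\})$. Hence $E$ is covered by countably many $Q$-null sets. □

*A counterexample.* The last conclusion of Theorem 3.5(c) can fail without an additional condition, even under all of Sager's hypotheses. Let $k=1$ and $f=1_{[0,1]}$. Take a compact, perfect, nowhere dense set $C\subset[3,4]$ with $\mu(C)=1/2$, and put
$$A=[-10,-9],\qquad B=[-1,2]\cup C,\qquad\mathscr M=\{\emptyset,A,B,A\cup B,\mathbb R\}.$$
Let $\mathscr L$ be the translate of $\mathscr M$ by $10$, and let $e$ be translation by $-10$. Then $f$ is $\mathscr L$-measurable. Both lattices are finite and consist of sets with $F$-null boundaries, so both are complete and are $F$-uniformity classes.

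The $\mathscr M$-measurable functions in $L^1$ or $L^2$ are $\alpha1_A+\beta1_B$ with $\alpha,\beta\ge0$. Consequently, if $e_n$ is translation by $-10+t_n$ with $|t_n|<1$, then for every sample from $[0,1]$,
$$h=\tfrac27\,1_B,\qquad\hat f_n=\tfrac27\,1_{B+t_n}.$$

Since $C$ has empty interior, for each $m\ge1$ the open sets $\mathbb R\setminus(C+t)$ with $|t|<1/m$ cover $C$. By compactness, finitely many values of $t$ suffice. List these values for $m=1,2,\dots$ in turn to obtain a sequence $t_n\to0$. For every $x\in C$ we then have $\hat f_n(x)=0$ infinitely often, although $h(x)=2/7$. Convergence therefore fails throughout a set with $H(C)=1/7$. By Theorem 3.5, $\mathscr M$ is not an $H$-uniformity class, contrary to Sager's Lemma 3.1.

The same example shows why Definition 3.2 needs lower limits. Let $x\in C$. Since $C$ is perfect, $x\in C+t$ for arbitrarily small $t\ne0$. For these translations the infimum in (i) is at least $\mu(B)$, whatever the choice of $a<h(x)$. The infimum in (ii) is always at least $1$. Neither infimum has ordinary limit zero, and yet $\hat f_n(x)$ does not converge to $h(x)$.
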